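# Dimension reduction estimation of a mean under response-adaptive missingness: a sharp threshold for the number of recorded periods

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Hu, Follmann & Qin (2010) estimate the mean of a response that is missing at random by smoothing along a scalar working index. For independent data, their estimator is asymptotically normal if the selection probability is correct, and consistent if the index recovers the conditional mean. We let selection react in an unknown way to earlier responses. The data show in which of $B$ equal-sized periods each of the $n$ units was seen, but not the order within a period.

For a prespecified index and working selection probability, under positivity and moment conditions and with $B/\log n\to\infty$, we construct a root-$n$ asymptotically normal estimator. It requires only that the index recover either the conditional mean or the ratio of the true to the working selection probability, through a link of Hölder order above $1/2$. For independent data it is efficient when both working models are correct.

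We then determine how many periods are needed. Suppose that the ratio is within $\rho<1$ of one, the index has a density bounded above and below, and it recovers the conditional mean through a link of Hölder order $s>1/2$. Up to logarithmic factors, the minimax error is $n^{-1/2}+\rho^Bn^{-s/(2s+1)}$. Root-$n$ estimation has a sharp threshold at $B=\log n/\{(4s+2)\log(1/\rho)\}$.

*Some key words:* Adaptive sampling; Dimension reduction; Double robustness; Martingale; Minimax rate; Missing at random.

## 1. INTRODUCTION

In two-stage sampling, covariates are measured on every unit and a costly response on only some. The decision to measure the next response may be influenced by responses already seen, in ways that are not documented. The released data often give only the month or wave of each measurement. This paper asks what remains of doubly robust estimation in that situation.

Number the units $t=1,\dots,n$ in their true order. The pair $(X_t,Y_t)$ has law $P$ and is independent of the history $\mathcal H_{t-1}$, which contains all earlier units and any external randomization. The response is observed when $\delta_t=1$, and
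$$
\operatorname{pr}(\delta_t=1\mid\mathcal H_{t-1},X_t,Y_t)=\pi_t(X_t). \tag{1}
$$
The function $\pi_t$ is determined by $\mathcal H_{t-1}$. It is unknown and need not converge. The units form $B$ consecutive periods of size $N=n/B$. For each period we observe only the unordered collection of triples $(X_t,\delta_t,\delta_tY_t)$, which we call its record. The target is $\theta=E(Y)$, and we write $M(x)=E(Y\mid X=x)$. Independent sampling is the case $\pi_t\equiv\pi$, in which periods can be formed at will.

Hu et al. (2010) treat independent sampling with a working probability $w(X)$ and a scalar working index $S=\mathcal S(X)$. They average an inverse probability weighted smoother for $m(S)=E(Y\mid S)$. Their Theorem 1 gives asymptotic normality when $w=\pi$. Their Theorem 2 gives consistency when either $w$ is correct or $M(X)$ is a function of $S$.

For independent data much more is now known. Benkeser et al. (2017), Bonvini et al. (2024) and van der Laan et al. (2024) give conditions for asymptotic normality when only one nuisance function is estimated well. Gu et al. (2026) and Gu (2026) remove the first-order stochastic error of general learners. Robins et al. (2008, 2009) locate the boundary for root-$n$ estimation: in one dimension, it lies where the Hölder orders of the two nuisance functions sum to $1/2$.

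For adaptive data, Hadad et al. (2021), Bibaut et al. (2021) and Leiner et al. (2026) use known selection probabilities. Deshpande et al. (2018) dispense with them in linear models by processing the units in their true order. Kato et al. (2020) require the probabilities to converge, and Shen et al. (2026) impose a stability condition. Zhang et al. (2020) work with batches, but allow no feedback within a batch. Lin et al. (2023) study the cost of adaptivity in linear models. To our knowledge, it has not been determined how much of the order must be recorded when the feedback is unknown and can occur at any time.

We strengthen both theorems of Hu et al. (2010) and answer this question. Theorems 1 and 2 give asymptotic normality on either side of double robustness, under (1) and without the order within periods. Theorem 3 shows that each recorded period multiplies the nonparametric part of the minimax error by $\rho$, the relative error of $w$. Corollary 2 gives the resulting threshold for $B$, with its exact constant.

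Several ingredients are borrowed. Removing imbalance multiplicatively with weights that depend only on the past is the idea of Deshpande et al. (2018). Variance-stabilizing weights come from Luedtke & van der Laan (2016) and Hadad et al. (2021). The lower bound compares two mixtures, as in Robins et al. (2009), and uses Poisson sampling and moment matching, as in Wu & Yang (2016). The following terminology is adapted from Hu et al. (2010).

**DEFINITION 1.** *The index $S$ is an atom of a function $f(X)$ if $f(X)=g(S)$ for some measurable $g$, called the link.*

## 2. PERIOD-WISE DIMENSION REDUCTION ESTIMATION

Write $L=\log n$. We assume throughout that $B\le L^2$. If more periods are recorded, adjacent ones can be merged, leaving out a vanishing fraction of the data.

The functions $w$ and $\mathcal S$ are specified in advance, and $S\in[0,1]$. Divide $[0,1]$ into $k=\max(1,\lfloor N/L^6\rfloor)$ strata $I_1,\dots,I_k$ of equal length, and let $i(t)$ be the stratum of unit $t$. Let $n_{ji}$, $A_{ji}$ and $T_{ji}$ be the sums of $1$, $\delta_t/w(X_t)$ and $\delta_tY_t/w(X_t)$ over period $j$ and stratum $i$. From the first period compute
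$$
\nu_i=\max(n_{1i},1),\qquad \hat m_i=T_{1i}/A_{1i},\qquad \hat\theta_1=N^{-1}\sum_in_{1i}\hat m_i,
$$
where $0/0=0$. Put $a_{ji}=A_{ji}/\nu_i$.

In period $j\ge2$, each unit receives a weight $h_j$, and each observed response in stratum $i$ receives a weight $\gamma_{ji}/w(X_t)$. Both $h_j$ and $\gamma_{ji}$ are computed from earlier periods. The accumulated imbalance between the two kinds of weight is
$$
Q_{2i}=0,\qquad Q_{j+1,i}=Q_{ji}+h_jn_{ji}-\gamma_{ji}A_{ji}. \tag{2}
$$

Choose an integer $1\le J<B$. Periods $2,\dots,J+1$ are the *main periods*. Starting from $u_{2i}=v_2=1$, and with $\eta=J^{-3/4}/2$, set
$$
\begin{gathered}
h_j=v_j^{-1/2},\qquad \gamma_{ji}=h_ju_{ji},\\
u_{j+1,i}=u_{ji}+\tfrac12(1-a_{ji}u_{ji}),\qquad v_{j+1}=(1-\eta)v_j+\eta V_j,
\end{gathered} \tag{3}
$$
where
$$
V_j=\frac1N\sum_{t\text{ in period }j}\left\{u_{j,i(t)}\frac{\delta_t(Y_t-\hat m_{i(t)})}{w(X_t)}+\hat m_{i(t)}-\hat\theta_1\right\}^2 .
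$$
The factor $u_{ji}$ corrects the working probability within a stratum, while $h_j$ stabilizes the variance.

The remaining periods are the *closing periods*. In these,
$$
h_j=0,\qquad \gamma_{ji}=Q_{ji}/\nu_i,\qquad\text{so that}\qquad Q_{j+1,i}=(1-a_{ji})Q_{ji}. \tag{4}
$$

Finally, let $\tilde m_i$ be any estimate of $m_i=E(Y\mid S\in I_i)$ computed from the records. The default is $\tilde m_i=\hat m_i$. The estimator and its standard error are
$$
\hat\theta=\frac{\sum_{j\ge2}\sum_i\gamma_{ji}T_{ji}+\sum_iQ_{B+1,i}\tilde m_i}{N\sum_{j\ge2}h_j},\qquad
\hat\sigma=\frac{(JN)^{1/2}}{N\sum_{j\ge2}h_j}. \tag{5}
$$

## 3. ASYMPTOTIC PROPERTIES

Fix constants $C\ge2$ and $0<\rho<1$.

*Condition 1.* For every interval $I\subset[0,1]$, $\operatorname{pr}(S\in I)\ge |I|/C$.

*Condition 2.* For all $t$ and $x$, $w(x)\ge1/C$, and the ratio $r_t(x)=\pi_t(x)/w(x)$ satisfies $|r_t(x)-1|\le\rho$.

*Condition 3.* We have $E(Y^4\mid X)\le C$ and $E\{\operatorname{var}(Y\mid X)\}\ge1/C$.

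Condition 2 is positivity together with a choice of scale for $w$, which may exceed one. If $\pi_t$ and $w$ both lie in $[c,1]$, then $w/c$ satisfies it with $\rho=1-c^2$. If one knows only that $\pi_t\in[c,1]$, the constant $w=(1+c)/2$ gives $\rho=(1-c)/(1+c)$.

Unless stated otherwise, $P$, $\mathcal S$, $w$ and the selection mechanism may change with $n$. The conclusions are therefore uniform over these objects. Let $p_i=\operatorname{pr}(S\in I_i)$, and define
$$
c_{ti}=\operatorname{cov}\{r_t(X),M(X)\mid S\in I_i\},\qquad \Delta_n=\max_{t\le n}E\sum_ip_i|c_{ti}|.
$$
The covariance is taken over a new $X$, with the function $r_t$ held fixed.

**LEMMA 1.** *Under Conditions 1–3, suppose that $\Delta_n\to0$. There is a constant $C_1$ such that, with probability tending to one, $u_{ji}$, $v_j$ and $V_j$ lie in $[1/C_1,C_1]$ for all strata and all main periods, and*
$$
|Q_{ji}|\le C_1J^{1/4}\rho^{j-J}Np_i\qquad(J+2\le j\le B+1;\ 1\le i\le k). \tag{6}
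$$

Thus the imbalance falls geometrically in the closing periods, whatever feedback takes place inside them.

**THEOREM 1.** *Under Conditions 1–3, suppose that $\Delta_n\to0$ and $\sum_ip_i|\tilde m_i-m_i|=O_p(e_n)$. Then*
$$
\hat\theta-\theta=O_p\{(JN)^{-1/2}+\Delta_n+\rho^{B-J}e_n\}, \tag{7}
$$
*and $1/C_1\le JN\hat\sigma^2\le C_1$ with probability tending to one. If also*
$$
J\to\infty,\qquad n^{1/2}(\Delta_n+\rho^{B-J}e_n)\to0, \tag{8}
$$
*then $(\hat\theta-\theta)/\hat\sigma$ converges in distribution to the standard normal.*

The variance need not converge for this conclusion to hold. For independent data it does converge.

**COROLLARY 1.** *Suppose that all the assumptions of Theorem 1 hold, including (8), and that $J/B\to1$. Let $P$, $\mathcal S$, $w$ and $\pi_t\equiv\pi$ be fixed. Then $n^{1/2}(\hat\theta-\theta)$ is asymptotically normal with mean zero and variance*
$$
V=E\left[\left\{\frac{\delta\{Y-m(S)\}}{w(X)\bar r(S)}+m(S)-\theta\right\}^2\right],\qquad \bar r(S)=E\{\pi(X)/w(X)\mid S\},
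$$
*and $n\hat\sigma^2\to V$ in probability.*

*Remark 1.* If $w$ is proportional to $\pi$, then $V=\operatorname{var}\{m(S)\}+E[\{Y-m(S)\}^2/\pi(X)]$. This is the variance of the linear expansion in the proof of Theorem 1 of Hu et al. (2010). Their statement writes the second term as $E\{\operatorname{var}(Y\mid S)/\pi(X)\}$, which agrees with it when, for example, $\pi$ is a function of $S$. If $w$ is proportional to $\pi$ and $S$ is an atom of $M$, then $V$ is the efficiency bound of Robins et al. (1994) and Hahn (1998).

We next turn to robustness. Hölder constants below are bounded uniformly in $n$, $t$ and the history.

**THEOREM 2.** *Under Conditions 1–3, suppose that $B/\log n\to\infty$. Take $J=B-\lceil(B\log n)^{1/2}\rceil$ and $\tilde m_i=\hat m_i$. Then $\hat\sigma$ is of order $n^{-1/2}$ and $(\hat\theta-\theta)/\hat\sigma$ is asymptotically standard normal in each of the following cases:*

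*(i) $S$ is an atom of every $r_t$, with links of Hölder order $\beta>1/2$ that may change arbitrarily with $t$ and the history; this includes $\pi_t\equiv w$;*

*(ii) $S$ is an atom of $M$, with a link of Hölder order $\alpha>1/2$;*

*(iii) $S$ is an atom of both, with Hölder orders satisfying $\alpha+\beta>1/2$.*

*Without any smoothness, $\hat\theta$ is consistent if $\max_tE|r_t(X_t)-1|\to0$, or if $P$ and $\mathcal S$ are fixed and $S$ is an atom of $M$.*

*Proof of Theorem 2.* We have $J/B\to1$ and $\rho^{B-J}=o(n^{-1/2})$. By (A3) in the Appendix, we may take $e_n=1$ whenever $\Delta_n\to0$. It remains to bound $\Delta_n$.

We may assume $\alpha,\beta\le1$. Put $\alpha=0$ in case (i) and $\beta=0$ in case (ii). Since $M$ and $r_t$ are bounded, their oscillations within a stratum are $O(k^{-\alpha})$ and $O(k^{-\beta})$. Hence $\Delta_n=O(k^{-\alpha-\beta})$. This is $o(n^{-1/2})$ because $k\ge n/(2L^8)$, so (8) holds.

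For consistency, write
$$
c_{ti}=E[\{r_t(X)-1\}\{M(X)-m_i\}\mid S\in I_i].
$$
The first assumption immediately gives $\Delta_n\to0$. Under the second, $M(X)=g(S)$, and $\Delta_n$ is at most the $L^1(P)$ distance between $g$ and its stratum averages. This distance tends to zero for continuous $g$, and hence for every integrable $g$ by approximation. Now apply (7). $\square$

The estimator in Theorem 2 uses no knowledge of $\rho$, $\alpha$, $\beta$, or of which case holds.

## 4. THE NUMBER OF PERIODS NEEDED

We now study the case in which the index is an atom of $M$ and the selection mechanism is restricted only by Condition 2.

*Condition 4.* The index has a density bounded by $C$, and $M(X)=g(S)$, where $g$ has Hölder norm of order $s>1/2$ at most $C$.

Divide $[0,1]$ into $K=\lfloor n^{1/(2s+1)}\rfloor$ cells of equal length. In each cell, fit a polynomial of degree $\lceil s\rceil-1$ to all complete cases by least squares, taking zero if the fit is not unique. In this section, $\tilde m_i$ is the fitted value at the midpoint of $I_i$.

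**THEOREM 3.** *Let $1\le B\le(\log n)^2$.*

*(i) Assume Conditions 1–4. Use (5) with $J=1$ if $B\ge2$, and put $\hat\theta=\sum_in_{1i}\tilde m_i/n$ if $B=1$. Then*
$$
\hat\theta-\theta=O_p\{(B/n)^{1/2}+\rho^Bn^{-s/(2s+1)}\}.
$$

*(ii) Let $X=S$ be uniform on $[0,1]$, $Y\in\{-1,1\}$ and $w\equiv1/(1+\rho)$. There is $c_0>0$, depending only on $s$ and $\rho$, with the following property. For all large $n$ and every possibly randomized estimator $T$ based on the records, some law and some mechanism satisfying (1) and Conditions 1–4 give*
$$
\operatorname{pr}\left[|T-\theta|\ge c_0\{n^{-1/2}+\rho^Bn^{-s/(2s+1)}(\log n)^{-11}\}\right]\ge1/3 .
$$
*The mechanism uses only previously observed data and external randomization.*

The two bounds have the same base $\rho$. This identifies the critical number of periods,
$$
B^*=\frac{\log n}{(4s+2)\log(1/\rho)}.
$$

**COROLLARY 2.** *Fix $0<\epsilon<1$. If $B\ge(1+\epsilon)B^*$, take $J=\lfloor B-(1+\epsilon/2)B^*\rfloor$. Under Conditions 1–4, $\hat\sigma$ is then of order $n^{-1/2}$ and $(\hat\theta-\theta)/\hat\sigma$ is asymptotically standard normal. If $B\le(1-\epsilon)B^*$, no estimator is root-$n$ consistent uniformly over the model in Theorem 3(ii).*

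The lower bound has two steps. Within one period, the mechanism looks at an initial stretch of responses and then chooses a high or a low selection probability. It chooses so that the early noise offsets the later signal once the order is erased. Across periods, the signal in a cell is tied to the product of $B$ hidden signs, each with mean close to $\rho$. This produces the factor $\rho^B$.

## 5. REMARKS ON THE ORDER AND THE WORKING MODELS

With $B=1$, Theorem 3(ii) applies to every estimator that ignores the order of the data. This includes the estimator of Hu et al. (2010) with any bandwidth, and cross-fitted estimators applied to randomly shuffled data. None of them is uniformly root-$n$ consistent under (1), however large $s$ is. For independent data the same outcome model permits root-$n$ estimation for every $s>1/2$. The loss is therefore caused by feedback combined with the missing order.

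The working probability matters even when it is wrong. A smaller relative error $\rho$ lowers the threshold $B^*$, so a better model for selection and a finer record of time can substitute for each other.

Our results have limits. The index and $w$ are specified in advance; we do not analyse fitting them on the same data. The choices in Corollary 2 require $s$ and $\rho$, and near the threshold we prove normality but not efficiency. The logarithmic factors in Theorem 3 are not matched. The tuning constants were chosen to simplify the proofs, and we report no numerical study.

## 6. CONCLUSION

Under the conditions of Theorem 2, estimation along a working index supports doubly robust normal inference even when missingness reacts to earlier responses in an unknown way. The full order of the observations is not needed. When protection comes from a smooth link for the conditional mean, the required number of recorded periods is logarithmic in $n$. Its leading constant is determined by the smoothness of the link and the relative error of the working probability.

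## APPENDIX

### *Proofs*

The symbol $\lesssim$ hides constants that depend only on $C$, $\rho$ and, where relevant, $s$. Throughout, $n$ is large. We use two standard results.

First, a martingale with increments bounded by $b$ and total conditional variance at most $v$ exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2bx)\}$ (Freedman, 1975).

Second, if a martingale difference array satisfies $\sum_tE(Z_t^4)\to0$ and $\sum_tZ_t^2\to1$ in probability, then $\sum_tZ_t$ is asymptotically standard normal (McLeish, 1974).

*Proof of Lemma 1.* By Condition 1, $Np_i\ge L^6/C$. The contribution of one unit to $n_{ji}$ or $A_{ji}$ is bounded by $C$ and has conditional variance at most $C^2p_i$. Its conditional mean is $p_i$ in the first case, and lies in $[(1-\rho)p_i,(1+\rho)p_i]$ in the second.

Let $\Omega_j$ be the event that, in all strata and all periods up to $j$, both totals are within $L^{-2}Np_i$ of the sums of their conditional means. Freedman's inequality bounds each failure probability by $2\exp(-c'L^2)$, for a constant $c'>0$. Since $Bk\le n$, we have $\operatorname{pr}(\Omega_B)\to1$. On $\Omega_j$,
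$$
\frac{\nu_i}{Np_i}=1+O(L^{-2}),\qquad \frac{n_{ji}}{\nu_i}=1+O(L^{-2}),\qquad |a_{ji}-1|\le\rho+O(L^{-2}). \tag{A1}
$$
In particular, $a_0\le a_{ji}<2$, where $a_0=(1-\rho)/2$. Since $u_{j+1,i}=(1-a_{ji}/2)u_{ji}+1/2$, induction gives $1/2\le u_{j+1,i}\le1/a_0$ on $\Omega_j$.

For $t$ in a main period $j$, put
$$
D_t=1(\Omega_{j-1})\left\{u_{j,i(t)}\frac{\delta_t(Y_t-m_{i(t)})}{w(X_t)}+m_{i(t)}-\theta\right\}.
$$
Then $|D_t|\lesssim1+|Y_t|$. Also $\pi_t/w^2\ge r_t^2\ge(1-\rho)^2$. Conditioning further on $(X_t,\delta_t)$ therefore shows that, on $\Omega_{j-1}$,
$$
\tfrac14(1-\rho)^2E\{\operatorname{var}(Y\mid X)\}\le E(D_t^2\mid\mathcal H_{t-1})\lesssim1 .
$$
Fourth moments are bounded and $B/N\to0$. Chebyshev's inequality and a union bound give
$$
\max_j\left|\frac1N\sum_{t\text{ in period }j}\{D_t^2-E(D_t^2\mid\mathcal H_{t-1})\}\right|=o_p(1). \tag{A2}
$$

Next, $A_{1i}(\hat m_i-m_i)$ is the sum of $p_i\sum_{t\le N}c_{ti}$ and a martingale with second moment $O(Np_i)$. On $\Omega_1$ we have $A_{1i}\gtrsim Np_i$. As the $c_{ti}$ are bounded,
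$$
E\left\{1(\Omega_1)\sum_ip_i(\hat m_i-m_i)^2\right\}\lesssim k/N+\Delta_n\to0. \tag{A3}
$$
Together with (A1), this gives $\hat\theta_1-\theta=o_p(1)$. On $\Omega_B$, the triangle inequality gives, for every main period,
$$
\left|V_j^{1/2}-\Big(\frac1N\sum_{t\text{ in period }j}D_t^2\Big)^{1/2}\right|
\lesssim\Big\{\sum_ip_i(\hat m_i-m_i)^2\Big\}^{1/2}+|\hat\theta_1-\theta|=o_p(1). \tag{A4}
$$
The bound does not depend on $j$. By (A2) and (A4), all $V_j$, and hence all $v_j$, lie in a fixed compact subinterval of $(0,\infty)$ with probability tending to one.

On that event, the weights $h_j$ of consecutive main periods differ by $O(\eta)$. By (2), (3), (A1) and summation by parts,
$$
\frac{Q_{J+2,i}}{\nu_i}
=\sum_{j=2}^{J+1}h_j\Big(\frac{n_{ji}}{\nu_i}-1\Big)+2\sum_{j=2}^{J+1}h_j(u_{j+1,i}-u_{ji})
=O(JL^{-2}+1+\eta J)=O(J^{1/4}).
$$
By (4), each closing period multiplies $|Q_{ji}|$ by at most $\rho\{1+O(L^{-2})\}$. There are at most $L^2$ such periods, so (6) follows. $\square$

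*Proof of Theorem 1.* For $t$ in period $j\ge2$, put
$$
\xi_t=\gamma_{j,i(t)}\frac{\delta_t(Y_t-m_{i(t)})}{w(X_t)}+h_j(m_{i(t)}-\theta).
$$
Equations (2) and (5) give the identity
$$
\Big(N\sum_jh_j\Big)(\hat\theta-\theta)=\sum_{t>N}\xi_t+\sum_iQ_{B+1,i}(\tilde m_i-m_i). \tag{A5}
$$
By Lemma 1, $\sum_jh_j/J$ lies between $C_1^{-1/2}$ and $C_1^{1/2}$ with probability tending to one. This proves the bounds on $\hat\sigma$. The last sum in (A5) is $O_p(NJ^{1/4}\rho^{B-J}e_n)$.

Set $\xi_t$ to zero throughout period $j$ if $\Omega_{j-1}$ fails. Do the same if the bound of Lemma 1 fails for $v_j$ in a main period, or for some $Q_{ji}$ in a closing period. These events are determined before period $j$, and with probability tending to one nothing is changed. When $\xi_t$ is not set to zero, (1) gives
$$
E(\xi_t\mid\mathcal H_{t-1})=\sum_i\gamma_{ji}p_ic_{ti}.
$$
Here $|\gamma_{ji}|\lesssim1$ in main periods and $|\gamma_{ji}|\lesssim J^{1/4}\rho^{j-J}$ in closing periods. Hence
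$$
E\sum_{t>N}|E(\xi_t\mid\mathcal H_{t-1})|\lesssim JN\Delta_n. \tag{A6}
$$
The sum of the conditionally centred $\xi_t$ has variance $O(JN)$ over the main periods and $O(J^{1/2}N)$ over the closing periods. This proves (7).

Now assume (8). By (A5) and the preceding bounds,
$$
\frac{\hat\theta-\theta}{\hat\sigma}=\sum_{t\text{ in main periods}}Z_t+o_p(1),\qquad
Z_t=\frac{\xi_t-E(\xi_t\mid\mathcal H_{t-1})}{(JN)^{1/2}}.
$$
We have $\sum_tE(Z_t^4)\lesssim1/(JN)$. In main periods the conditional means are bounded, so by (A6) their average square is $o_p(1)$. Since $\xi_t=h_jD_t$ for all these $t$ with probability tending to one, (A4) gives
$$
\sum_tZ_t^2=\frac1J\sum_{j=2}^{J+1}\frac{V_j}{v_j}+o_p(1).
$$
On the event of Lemma 1, $\log(v_{j+1}/v_j)=\eta(V_j/v_j-1)+O(\eta^2)$. Summing over $j$ yields
$$
\frac1J\sum_{j=2}^{J+1}\frac{V_j}{v_j}=1+O\{(\eta J)^{-1}+\eta\}\to1 .
$$
The martingale central limit theorem completes the proof. $\square$

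*Proof of Corollary 1.* Let $\bar r_i=E\{\pi(X)/w(X)\mid S\in I_i\}$. On $\Omega_B$ we have $a_{ji}=\bar r_i+O(L^{-2})$, so
$$
u_{j+1,i}-1/\bar r_i=(1-a_{ji}/2)(u_{ji}-1/\bar r_i)+O(L^{-2}).
$$
Hence $|u_{ji}-1/\bar r_i|\lesssim(1-a_0/2)^j+L^{-2}$. The step functions with values $\bar r_i$ and $m_i$ converge in mean square to $\bar r(S)$ and $m(S)$. It follows that, on $\Omega_B$ and uniformly over main periods,
$$
E(D_t^2\mid\mathcal H_{t-1})=V+O\{(1-a_0/2)^j\}+o(1).
$$
By (A2) and (A4), $J^{-1}\sum_j|V_j-V|=o_p(1)$. The recursion for $v_j$ then gives
$$
J^{-1}\sum_j|v_j-V|\le J^{-1}\sum_j|V_j-V|+O\{(\eta J)^{-1}\}=o_p(1).
$$
Thus $JN\hat\sigma^2=(J^{-1}\sum_jh_j)^{-2}\to V$ in probability. Since $JN/n\to1$, Theorem 1 gives the result. $\square$

*Proof of Theorem 3(i).* Fix one of the $K$ cells. Let $\psi$ be the vector of monomials of degree below $\lceil s\rceil$ in the coordinate that maps the cell onto $[0,1]$, and let $\psi=0$ outside the cell.

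The density of $S$ and the probabilities $\pi_t$ are bounded below. Hence the sum of the conditional means of $\delta_t\psi(S_t)\psi(S_t)^{\mathrm T}$ has smallest eigenvalue $\gtrsim n/K$. Apply Freedman's inequality to each entry and to the cell count. With probability tending to one, in every cell the Gram matrix has smallest eigenvalue $\gtrsim n/K$ and there are $O(n/K)$ units.

Least squares reproduces the Taylor polynomial of $g$. On this event, the supremum error of the fit in the cell is therefore at most a constant times
$$
K^{-s}+\frac Kn\Big\|\sum_t\delta_t\psi(S_t)\{Y_t-g(S_t)\}\Big\|.
$$
The sum is a martingale with second moment $O(n/K)$. The strata whose midpoints lie in the cell have total probability $O(1/K)$. Moreover, $m_i$ differs from the value of $g$ at the midpoint of $I_i$ by $O(k^{-\min(s,1)})=o(n^{-1/2})$. Thus
$$
\sum_ip_i|\tilde m_i-m_i|=O_p(e_n),\qquad e_n=n^{-s/(2s+1)}. \tag{A7}
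$$
As in Theorem 2, $\Delta_n=o(n^{-1/2})$. For $B\ge2$ the result follows from (7). For $B=1$ it follows from (A1), (A7) and $n^{-1}\sum_tm_{i(t)}-\theta=O_p(n^{-1/2})$. $\square$

*Proof of Theorem 3(ii).* Put $c=(1-\rho)/(1+\rho)$, so that Condition 2 reads $\pi_t\in[c,1]$. Put $\varepsilon=n^{-s/(2s+1)}L^{-11}$.

First take $\pi_t\equiv1$ and compare the constant links $0$ and $n^{-1/2}/4$. The Kullback–Leibler divergence of the second sample law from the first is at most $1/16$. By Pinsker's inequality, every estimator errs by at least $n^{-1/2}/8$ with probability above $1/3$ under one of them. It remains to obtain an error of order $\varepsilon\rho^B$, and we may assume that
$$
\varepsilon\rho^B\ge n^{-1/2}. \tag{A8}
$$

*Step 1: a Poisson experiment.* Let $\chi$ be infinitely differentiable and supported in $(0,1)$, with $0\le\chi\le1$ and $\bar\chi=\int\chi>0$. For $\mu_1,\dots,\mu_K\in\{0,1\}$, let
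$$
g(x)=\varepsilon\sum_{l=1}^K\mu_l\,\chi(Kx-l+1).
$$
Since $\varepsilon K^s\to0$, Conditions 1, 3 and 4 hold.

For now, let each period have two phases, containing independent Poisson numbers of units with means $\tau N$ and $(1-\tau)N$, where $\tau=L^{-2}$. All responses in the first phase are observed. In the second phase, each cell has its own selection probability $q\in\{c,1\}$.

Consider one period and one cell, rescaled to $[0,1]$, with coefficient $\mu$. Put $\lambda=N/K$. For $|u|\le1/\varepsilon$, let $\Phi_u$ be the law of the Poisson process on $[0,1]\times\{-1,1\}$ with intensity
$$
\tau\lambda\{1+u\varepsilon y\chi(x)\}/2 .
$$
The first phase has law $\Phi_\mu$. Given $q$, let $\Psi_{\mu,q}$ be the law of the second phase. Its observed units have intensity $(1-\tau)\lambda q\{1+\mu\varepsilon y\chi(x)\}/2$, and its missing units have intensity $(1-\tau)\lambda(1-q)$.

Write $*$ for the law of the unordered union of two independent processes, extended linearly to signed measures. Intensities add. Hence, with $\kappa=(1-\tau)/\tau$ and for fixed $q$,
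$$
\Phi_u*\Psi_{\mu,q}\ \text{ depends on $(u,\mu)$ only through }\ u+\kappa q\mu. \tag{A9}
$$

*Step 2: signed measures that conceal $\mu$.* Put
$$
d=\kappa(1-c),\qquad b=\frac{1+\kappa}{d}=\frac1{(1-\tau)(1-c)}>1,\qquad R=\lceil L^3\rceil .
$$
With $\nabla\Phi_u=\Phi_{u+d}-\Phi_u$, define
$$
G_u=\sum_{i=1}^R\binom bi\nabla^{i-1}\Phi_u,\qquad
F_{\mu,c}=G_{-\kappa c\mu},\qquad F_{\mu,1}=\Phi_{-\kappa\mu}-G_{-\kappa\mu}.
$$
Each $F_{\mu,q}$ is a combination of laws $\Phi_{u-\kappa q\mu}$, in which neither the coefficients nor the values $u$ depend on $\mu$. By (A9),
$$
F_{0,q}*\Psi_{0,q}=F_{1,q}*\Psi_{1,q}\qquad(q=c,1). \tag{A10}
$$
Also, since $-\kappa c=-\kappa+d$,
$$
F_{0,c}+F_{0,1}=\Phi_0,\qquad F_{1,c}+F_{1,1}=\sum_{i=0}^R\binom bi\nabla^i\Phi_{-\kappa}. \tag{A11}
$$
The last sum is Newton's interpolation formula for $\Phi_{-\kappa+bd}=\Phi_1$. We now bound its remainder and the densities of the $F_{\mu,q}$.

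All the arguments of $\Phi$ used above are $O(L^5)$. The likelihood ratio of $\Phi_u$ to $\Phi_0$ is the polynomial
$$
\Lambda(u)=\prod\{1+u\varepsilon y\chi(x)\},
$$
where the product is over the points of the process. Let $\mathcal E$ be the event that there are at most $\lambda L^4$ points and that $|\sum y\chi(x)|\le\lambda^{1/2}L^2$.

We have $\varepsilon\lambda^{1/2}\lesssim L^{-11}$ and $\lambda\ge L^4$. Under any of the $\Phi_u$ in use, $\sum y\chi(x)$ has mean $o(\lambda^{1/2})$, variance at most $\lambda$, and summands bounded by one. Bernstein's inequality for Poisson sums, applied to this sum and to the count, gives $\Phi_u(\mathcal E^c)\le\exp(-c'L^4)$ for a constant $c'>0$. Since $|\binom bi|\le b^i$, the absolute coefficients in $F_{\mu,q}$ sum to $\exp\{O(L^3)\}$. Therefore
$$
|F_{\mu,q}|(\mathcal E^c)+\Phi_\mu(\mathcal E^c)\le\exp(-4L^3). \tag{A12}
$$

For complex $\zeta$, $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$. On $\mathcal E$, and for complex $|u|\le L^8$, it follows that
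$$
|\Lambda(u)|\le\exp\big(\varepsilon\lambda^{1/2}L^{10}+\varepsilon^2\lambda L^{20}/2\big)\le2 .
$$
Cauchy's estimate gives $|\Lambda^{(i)}(u)|\le2\,i!\,(2/L^8)^i$ for $|u|\le L^8/2$. Hence, on $\mathcal E$ and for real $u=O(L^5)$,
$$
\Lambda(u)=1+O(L^{-3}),\qquad d^{\,i}|\Lambda^{(i)}(u)|\le(C_2L^{-3})^i\quad(1\le i\le R+1),
$$
where $C_2$ is a constant. The same bound holds for $|\nabla^i\Lambda(u)|$, by the mean value theorem for finite differences. Thus, on $\mathcal E$,
$$
\frac{\mathrm dF_{\mu,c}}{\mathrm d\Phi_\mu}=b+O(L^{-3}). \tag{A13}
$$
On $\mathcal E$, the remainder of the interpolation in (A11) has density at most
$$
\Big|\binom b{R+1}\Big|\,d^{R+1}\sup|\Lambda^{(R+1)}|\le(bC_2L^{-3})^{R+1}\le\exp(-4L^3)
$$
in absolute value with respect to $\Phi_0$. The supremum is over the interval spanned by the nodes. Together with (A12), this gives, in total variation norm,
$$
\|F_{\mu,c}+F_{\mu,1}-\Phi_\mu\|\lesssim\exp(-4L^3). \tag{A14}
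$$

*Step 3: a mechanism for one period.* Put $\rho_n=(1-L^{-2})/(2b-1)$. Since $2b-1=1/\rho+O(L^{-2})$ and $B\le L^2$, the ratio $\rho_n^B/\rho^B$ is bounded away from zero and infinity.

Define functions of the first-phase data by
$$
f_{\mu,c}=\rho_n1(\mathcal E)\frac{\mathrm dF_{\mu,c}}{\mathrm d\Phi_\mu},\qquad f_{\mu,1}=\rho_n-f_{\mu,c}.
$$
On $\mathcal E$, (A13) gives $|f_{\mu,c}|+|f_{\mu,1}|=\rho_n\{2b-1+O(L^{-3})\}\le1$. Off $\mathcal E$, this sum equals $\rho_n\le1$. By (A12) and (A14),
$$
\|f_{\mu,q}\Phi_\mu-\rho_nF_{\mu,q}\|\lesssim\exp(-4L^3). \tag{A15}
$$

Given a sign $z\in\{-1,1\}$, let the mechanism observe the first phase and then choose $q$ with probability
$$
\frac{2}{1+z\rho_n}\left\{\max(zf_{\mu,q},0)+\frac{1-|f_{\mu,c}|-|f_{\mu,1}|}{4}\right\}.
$$
These two probabilities are nonnegative, and they sum to one because $f_{\mu,c}+f_{\mu,1}=\rho_n$.

Let $\Gamma_{\mu,z}$ be the resulting law of the record for this cell and period. Put
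$$
U_\mu=\sum_z\frac{1+z\rho_n}{2}\,\Gamma_{\mu,z},\qquad
W_\mu=\sum_zz\,\frac{1+z\rho_n}{2}\,\Gamma_{\mu,z}=\sum_q(f_{\mu,q}\Phi_\mu)*\Psi_{\mu,q}.
$$
Then $\|W_\mu\|\le1$. By (A10) and (A15), $\|W_1-W_0\|\lesssim\exp(-4L^3)$.

*Step 4: two priors.* Independently in each cell, draw independent signs $z_1,\dots,z_B$ with mean $\rho_n$. Under the prior labelled $\pm$, define the coefficient of the cell by
$$
2\mu-1=\pm z_1\cdots z_B .
$$
In period $j$, use the mechanism of Step 3 with sign $z_j$. The indicator that the coefficient equals a given $\mu$ is $\{1\pm(2\mu-1)z_1\cdots z_B\}/2$. Hence the $B$ records of the cell have joint law
$$
\tfrac12(U_0^{\otimes B}+U_1^{\otimes B})\pm\tfrac12(W_1^{\otimes B}-W_0^{\otimes B}).
$$
Cells are independent. The two laws of all the records therefore differ in total variation by $O\{KB\exp(-4L^3)\}$.

Now condition on every period having exactly $N$ units. This event is determined by the records and is independent of the signs and coefficients. Under both priors it has the same probability, which is at least $(3N^{1/2})^{-B}\ge\exp(-L^3)$. The two conditional laws thus differ by $o(1)$.

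Given the signs and coefficients, the conditioned experiment is of the form (1). The pairs $(X_t,Y_t)$ are independent with a common law. The binomial phase lengths and the randomization used to choose $q$ can be placed in $\mathcal H_0$. Every $\pi_t$ takes values in $\{c,1\}$ and uses only earlier observed data and $\mathcal H_0$.

Finally, $\theta=\varepsilon\bar\chi K^{-1}\sum_l\mu_l$. Its two prior means differ by $\varepsilon\bar\chi\rho_n^B$, and its prior standard deviations are at most $\varepsilon K^{-1/2}$. By (A8), $\rho^BK^{1/2}\gtrsim L^{11}$, so the standard deviations are negligible relative to the difference.

Consider the test that selects the prior whose mean is nearer to $T$. Its two error probabilities sum to at least $1-o(1)$. It follows that $|T-\theta|\ge\varepsilon\bar\chi\rho_n^B/3$ with probability at least $1/2-o(1)$ under one of the priors. The same then holds for some fixed signs and coefficients. $\square$

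*Proof of Corollary 2.* By the definition of $B^*$, $\rho^{B^*}n^{-s/(2s+1)}=n^{-1/2}$.

In the first case, $J\to\infty$ and $J/B$ is bounded away from zero. By (A7), $n^{1/2}\rho^{B-J}e_n\le n^{-\epsilon/(8s+4)}$. Since also $\Delta_n=o(n^{-1/2})$, Theorem 1 applies.

In the second case, the lower bound in Theorem 3(ii) is at least $c_0n^{-1/2+\epsilon/(4s+2)}(\log n)^{-11}$, which is of larger order than $n^{-1/2}$. $\square$
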